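\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spa}{sp}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Analysis of Online Reinforcement Learning\\ in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \textsc{UCSG} algorithm of Wei, Hong and Lu for average-reward zero-sum stochastic games. They bounded its regret against an arbitrary opponent by $\Ot(D^3S^5A+DS\sqrt{AT})$ under a strong diameter assumption, and by $\Ot(\sqrt[3]{DS^2AT^2})$ under a weak one. We derive both results from one short, self-contained argument, which gives the stronger bound $\Ot(S\sqrt{DAT})$ under the weak assumption. The argument writes the Bellman inequality as a ratio and applies Markov's inequality to a single product. It also gives an offline sample complexity of $\Ot(DS^2A/\varepsilon^2)$.
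\end{abstract}

\section{Introduction}

Two agents with opposite interests who act on a shared state play a zero-sum stochastic game (SG) \cite{shapley}. Learning an unknown SG is harder than learning a Markov decision process (MDP), because the opponent influences where the learner goes and may change its behavior at any time.

Wei, Hong and Lu \cite{whl} studied this problem under the average-reward criterion. Their algorithm \textsc{UCSG}, an extension of \textsc{UCRL2} \cite{jaksch}, has low regret against any opponent in the \emph{online} setting. In the \emph{offline} setting it controls both players and finds a nearly maximin policy. Their two regret bounds have separate proofs. One replaces the opponent by a stationary policy defined in hindsight, and needs perturbation bounds for stationary distributions and mean first passage times. The other cuts time into finite-horizon games and imports the sample complexity analysis of \cite{dann}.

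In this paper, both proofs are replaced by one. We turn the vector computed by value iteration into a positive potential, so that the Bellman inequality says that a certain ratio has mean at most one in the optimistic model. Taking a square root transfers this statement to the true model, at the price of a squared Hellinger distance. The product of the ratios along the trajectory is therefore unlikely to be large, and its logarithm is, up to scaling and small errors, the regret.

The closest work is by Jafarnia-Jahromi, Jain and Nayyar \cite{jjn}. They simplified the analysis of \cite{whl} by using the maximin Bellman equation directly against an arbitrary opponent, and we use this idea too. Their theorem concerns the Bayesian regret of posterior sampling, and its rate is too large in $D$ to imply the second bound of \cite{whl}. For MDPs, Fruit, Pirotta and Lazaric \cite{fruit} obtained the required $\sqrt D$ dependence in the leading term, through repeated martingale estimates and a bound on a sum of variances. The ratio argument, which is the contribution of this paper, removes those steps. Appendix~\ref{app:previous} compares the bounds.

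The other techniques have known sources. Using the value iterate as a potential and counting doubling phases come from \cite{jaksch}. Statements corresponding to our planning lemma appear in \cite[Appendices F and J]{whl}. We prove it directly, with a hitting-time argument like the one that \cite{whl} attributes to Hordijk \cite{hordijk}. Its termination part is an instance of Ishikawa's theorem \cite{ishikawa}, which is applied to games in \cite{akian}. Our change of measure is a variant of the Hellinger inequalities used in \cite[Lemma A.11]{foster} and \cite{wang}. Taking square roots before applying Markov's inequality is familiar from the analysis of maximum likelihood \cite{zhang}.

None of these results is assumed below. We rely only on the minimax theorem, optional stopping, Markov's inequality, and the Chernoff--Hoeffding bounds stated in Appendix~\ref{app:conf}.

\section{Preliminaries}

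\textbf{Game Models and Policies.}\quad
The game $M$ has $S$ states and $A$ joint actions $a=(a^1,a^2)$. At time $t$, Player 2 pays Player 1 the reward $r_t=r(s_t,a_t)\in[0,1]$, and $s_{t+1}$ is drawn from the probability vector $p(s_t,a_t)$. As in \cite{whl}, $r$ is known, $p$ is unknown, and both actions are observed. Let $\cF_t$ be the history up to and including $s_t$. Given $\cF_t$, the players draw their actions independently. Policies may be randomized and history-dependent, and $\Pi^{\mathrm{SR}}$ denotes the stationary randomized ones.

\medskip\noindent\textbf{Average Return and the Game Value.}\quad
Let $\rho(\pi^1,\pi^2,s)=\liminf_{n}\frac1n\E\sum_{t=1}^n r_t$, where $s_1=s$, and put
\[
\rho^*=\max_s\,\sup_{\pi^1}\,\inf_{\pi^2}\rho(\pi^1,\pi^2,s),
\qquad
\underline\rho(\pi^1)=\min_s\,\inf_{\pi^2}\rho(\pi^1,\pi^2,s).
\]
Under the assumptions below the game value is the same at every state, so it equals $\rho^*$. Our proofs do not need this fact.

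\medskip\noindent\textbf{Notations.}\quad
We write $\spa(u)=\max u-\min u$ for the span of a vector and $\val$ for the value of a matrix game. Vector inequalities and square roots are coordinatewise, and scalars are identified with constant vectors. The squared Hellinger distance is $\Hel(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The expected number of steps needed to reach $s'$ from $s$ in $M$ is $T^{\pi^1,\pi^2}_{s\to s'}$.

\section{Problem Settings and Results Overview}

Play lasts $T$ steps. The two assumptions of \cite{whl} involve a number $D\ge1$ that the learner does not know.

\begin{assumption}\label{as:strong}
$\displaystyle\max_{s,s'}\max_{\pi^1\in\Pi^{\mathrm{SR}}}\max_{\pi^2\in\Pi^{\mathrm{SR}}}T^{\pi^1,\pi^2}_{s\to s'}\le D$.
\end{assumption}

\begin{assumption}\label{as:weak}
$\displaystyle\max_{s,s'}\max_{\pi^2\in\Pi^{\mathrm{SR}}}\min_{\pi^1\in\Pi^{\mathrm{SR}}}T^{\pi^1,\pi^2}_{s\to s'}\le D$.
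\end{assumption}

The first implies the second, so it suffices to work under Assumption~\ref{as:weak}.

\subsection{Two Settings and the Main Theorem}

The online regret and the offline sample complexity are
\[
\Reg=\sum_{t=1}^T(\rho^*-r_t),
\qquad
L_\varepsilon=\#\{t\le T:\ \rho^*-\underline\rho(\pi^1_t)>\varepsilon\},
\]
where $\pi^1_t$ is the stationary policy that Player 1 follows at time $t$. We treat $L_\varepsilon$ in Section~\ref{sec:offline}. \textsc{UCSG} has a confidence parameter $\delta_1\in(0,1/2]$, and we write $\ell=\ln(6/\delta_1)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:weak} hold. Against any opponent, with probability at least $1-3S^2AT\delta_1$, \textsc{UCSG} satisfies
\[
\Reg\le 84\,S\sqrt{DAT\,\ell\,\log_2(2T)}.
\]
In particular, $\delta_1=\delta/(3S^2AT)$ gives $\Reg=\Ot(S\sqrt{DAT})$ with probability at least $1-\delta$.
\end{theorem}

This contains both regret theorems of \cite{whl}. Their Theorem 3.1 follows from $S\sqrt{DAT}\le DS\sqrt{AT}$, with no need for the term $D^3S^5A$. Their Theorem 3.2 follows from $\Reg\le T$ and
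\[
\min\{T,\ S\sqrt{DAT}\}\le T^{1/3}\big(S\sqrt{DAT}\big)^{2/3}=\sqrt[3]{DS^2AT^2}.
\]

\noindent\textbf{The Choice of $\delta_1$.}\quad
The setting in \cite{whl} is $\delta_1=\delta/(2S^2A\log_2T)$, based on a union bound over $\log_2T$ sample sizes for each state-action pair. Since the sample sizes that occur depend on the data, we take the union over all $T$ of them. This amounts to running the same algorithm with a rescaled input $\delta$, and it changes only logarithms. For every $\delta_1$, including theirs, we show that the probability that the confidence sets all contain the truth and yet the regret bound fails is at most $\delta_1/6$.

\section{The \textsc{UCSG} Algorithm}

We recall the algorithm of \cite{whl}. Phase $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$, the last phase being cut off after step $T$. We write $t\in k$ for $t_k\le t<t_{k+1}$.

\begin{enumerate}
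\item \textbf{Count.} Let $n_k(s,a)$ be the number of visits to $(s,a)$ before $t_k$, and let $\hat p_k(s,a)$ be the empirical distribution of the next state. For an unvisited pair, set $n_k=1$ and $\hat p_k=0$.

\item \textbf{Form confidence sets.} With $n=n_k(s,a)$, $\hat p=\hat p_k(s,a)$ and $1/0=\infty$, let $\cP_k(s,a)$ consist of the probability vectors $q$ such that, for all $i$,
\begin{gather}
\|q-\hat p\|_1\le\sqrt{2S\ln(1/\delta_1)/n},\label{eq:c1}\\
\big|\sqrt{q_i(1-q_i)}-\sqrt{\hat p_i(1-\hat p_i)}\big|\le\sqrt{2\ell/(n-1)},\label{eq:c2}\\
|q_i-\hat p_i|\le\min\bigg\{\sqrt{\frac{\ell}{2n}},\ \sqrt{\frac{2\hat p_i(1-\hat p_i)\ell}{n}}+\frac{7\ell}{3(n-1)}\bigg\}.\label{eq:c3}
\end{gather}

\item \textbf{Plan.} Compute $\pi_k^1$ by \textsc{Maximin-EVI} with tolerance $\gamma_k=1/\sqrt{t_k}$.

\item \textbf{Play.} Follow $\pi^1_k$ until, for some $(s,a)$, the number $v_k(s,a)$ of visits within the phase reaches $n_k(s,a)$.
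\end{enumerate}

Call phase $k$ \emph{good} if $p(s,a)\in\cP_j(s,a)$ for all $(s,a)$ and all $j\le k$. Whether this holds is determined at time $t_k$. What the algorithm does in other phases plays no role, and we let it act arbitrarily if planning fails there.

\subsection{Maximin-EVI and Its Certificate}

Fix $\alpha\in(0,1)$. Starting from $u_0=0$, \textsc{Maximin-EVI} iterates
\[
u_{i+1}=\alpha u_i+(1-\alpha)\Phi u_i,
\qquad
(\Phi u)(s)=\val\Big\{r(s,a)+\max_{q\in\cP_k(s,a)}q\cdot u\Big\}_{a^1,a^2},
\]
and stops at the first $i$ with $\spa(\Phi u_i-u_i)\le\gamma_k$. Put $h_k=u_i$ and $g_k=\min(\Phi h_k-h_k)$. The policy $\pi_k^1(\cdot|s)$ is an optimal strategy in the matrix game defining $(\Phi h_k)(s)$. Let $q_k(s,a)$ attain the inner maximum in that game. We need the following properties of this output.

\begin{definition}\label{def:cert}
A \emph{certificate} for phase $k$ is a triple $(g_k,h_k,q_k)$, determined at time $t_k$, with $g_k\in[0,1]$, $\spa(h_k)\le D$ and $q_k(s,a)\in\cP_k(s,a)$, such that
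\begin{equation}\label{eq:bellman}
\E\big[\,r_t+q_k(s_t,a_t)\cdot h_k\ \big|\ \cF_t\big]\ \ge\ g_k+h_k(s_t)
\qquad\text{for all }t\in k.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:plan}
Under Assumption~\ref{as:weak}, \textsc{Maximin-EVI} stops in every good phase. Its output is a certificate against any opponent, and $\rho^*\le g_k+\gamma_k$.
\end{lemma}

The proof is in Appendix~\ref{app:evi}. The next lemma collects routine facts about the confidence sets and the phases, and is proved in Appendix~\ref{app:conf}. Let
\[
N_k=\sum_{t\in k}\frac1{n_k(s_t,a_t)},\qquad N=SA\log_2(2T).
\]

\begin{lemma}\label{lem:conf}
\emph{(a)} With probability at least $1-\frac73S^2AT\delta_1$, all phases are good.\\
\emph{(b)} Any $q,q'\in\cP_k(s,a)$ satisfy $\Hel(q,q')\le36S\ell/n_k(s,a)$.\\
\emph{(c)} We have $\sum_kN_k\le N$, and there are at most $2N$ phases.
\end{lemma}

\section{Analysis under Assumption~\ref{as:weak}}\label{sec:analysis}

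Fix a real number $H\ge2D$, used only in the analysis. Let $\cK$ be a set of good phases, each with a certificate, such that whether $k\in\cK$ is determined at time $t_k$. For the regret bound, $\cK$ will consist of all good phases. For $k\in\cK$ and $t\in k$, define
\[
w_k=H+\max h_k-h_k,\qquad c_t=g_k-r_t,\qquad Z_t=\frac{w_k(s_{t+1})+c_t}{w_k(s_t)}.
\]
Then $H\le w_k\le H+D$ and $|c_t|\le1$, so $0<Z_t\le2$. By Lemma~\ref{lem:plan}, the regret in phase $k$ is at most
\[
\Lambda_k:=\sum_{t\in k}(g_k+\gamma_k-r_t)=\sum_{n=1}^4\Lambda_k^{(n)},
\]
where
\begin{align*}
\Lambda_k^{(1)}&=T_k\gamma_k,
&\Lambda_k^{(2)}&=\sum_{t\in k}\Big[c_t-H\ln\Big(1+\frac{c_t}{w_k(s_{t+1})}\Big)\Big],\\
\Lambda_k^{(3)}&=H\ln\frac{w_k(s_{t_k})}{w_k(s_{t_{k+1}})},
&\Lambda_k^{(4)}&=H\sum_{t\in k}\ln Z_t.
\end{align*}
The identity holds because $Z_t=\big(1+\frac{c_t}{w_k(s_{t+1})}\big)\frac{w_k(s_{t+1})}{w_k(s_t)}$ and the second factors telescope.

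\subsection{Bounding $\Lambda_k^{(1)}$, $\Lambda_k^{(2)}$ and $\Lambda_k^{(3)}$}

These bounds hold on every trajectory. For the first term, use $\gamma_k\le1/H+H/t_k$ and $n_k(s,a)\le t_k$. For the second, $\ln(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$ gives, for $|c|\le 1$ and $H\le w\le H+D$,
\[
c-H\ln\Big(1+\frac cw\Big)\le\frac{c\,(w-H)}{w}+\frac{Hc^2}{w^2}\le\frac{D+1}H.
\]
The third term is at most $H\ln(1+D/H)\le D$. Hence
\begin{equation}\label{eq:three}
\Lambda_k^{(1)}\le\frac{T_k}H+HN_k,\qquad
\Lambda_k^{(2)}\le\frac{2DT_k}H,\qquad
\Lambda_k^{(3)}\le\frac H2.
\end{equation}

\subsection{Bounding $\sum_k\Lambda_k^{(4)}$}

Inequality \eqref{eq:bellman} says that $Z_t$ would have conditional mean at most one if $s_{t+1}$ were drawn from $q_k(s_t,a_t)$. In Appendix~\ref{app:key} we deduce that $\sqrt{Z_t}\,e^{-6\beta_t}$ has conditional mean at most one in the true game, where $\beta_t=\Hel(p(s_t,a_t),q_k(s_t,a_t))$. Markov's inequality then gives the following.

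\begin{lemma}\label{lem:key}
With probability at least $1-\delta_1/6$, $\ \sum_{k\in\cK}\Lambda_k^{(4)}\le H(432S\ell N+2\ell)$.
\end{lemma}

Sum \eqref{eq:three} over $\cK$ using Lemma~\ref{lem:conf}(c), and add Lemma~\ref{lem:key}. With probability at least $1-\delta_1/6$,
\begin{equation}\label{eq:master}
\sum_{k\in\cK}\Lambda_k\le\frac{3D}H\sum_{k\in\cK}T_k+HB,
\qquad\text{where } B:=436\,S\ell N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<4DB$, then $\Reg\le T\le2\sqrt{DBT}$. Otherwise take $H=\sqrt{DT/B}\ge2D$, and let $\cK$ be the set of good phases. By Lemma~\ref{lem:conf}(a), with probability at least $1-3S^2AT\delta_1$ all phases are good and \eqref{eq:master} holds. Then $\Reg\le3DT/H+HB=4\sqrt{DBT}$. Finally, $4\sqrt{436}<84$.
\end{proof}

\section{Sample Complexity of Offline Training}\label{sec:offline}

In the offline version of \textsc{UCSG}, Player 2 answers $\pi_k^1$ with an optimistic best response. It computes this response by the same value iteration, with the same tolerance $\gamma_k$. Applying \eqref{eq:master} once for each player gives the next theorem, proved in Appendix~\ref{app:offline}.

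\begin{theorem}\label{thm:offline}
Suppose that Assumption~\ref{as:weak} holds, and also holds with the players exchanged. Fix $\varepsilon\in(0,1]$. With probability at least $1-3S^2AT\delta_1$,
\[
L_\varepsilon\le 48DB/\varepsilon^2=\Ot(DS^2A/\varepsilon^2).
\]
On the same event, if $T>48DB/\varepsilon^2$, the algorithm can name a phase $k$ with $\rho^*-\underline\rho(\pi_k^1)\le\varepsilon$.
\end{theorem}

The hypothesis is that of \cite[Theorem 7.2]{whl}, and it follows from Assumption~\ref{as:strong}. So this theorem contains both offline bounds of \cite{whl}, namely $\Ot(D^3S^5A+D^2S^2A/\varepsilon^2)$ and $\Ot(DS^2A/\varepsilon^3)$.

\section{Open Problems}

Up to logarithms, a factor $\sqrt S$ separates Theorem~\ref{thm:main} from the lower bound $\Omega(\sqrt{DSAT})$ for MDPs \cite{jaksch}. It enters only through Lemma~\ref{lem:conf}(b), which pays for estimating a whole transition vector. Can a similarly short argument remove it? It would also be useful to replace $D$ by the span of the optimal bias vector, as is possible for MDPs \cite{zamir}.

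\begin{thebibliography}{99}

\bibitem{akian}
M.~Akian, S.~Gaubert, U.~Naepels, and B.~Terver.
Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii--Mann iteration. arXiv:2305.02458, 2023.

\bibitem{dann}
C.~Dann and E.~Brunskill.
Sample complexity of episodic fixed-horizon reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin.
The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem{fruit}
R.~Fruit, M.~Pirotta, and A.~Lazaric.
Improved analysis of UCRL2 with empirical Bernstein inequality. arXiv:2007.05456, 2020.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

\bibitem{hordijk}
A.~Hordijk.
\emph{Dynamic Programming and Markov Potential Theory}. Mathematical Centre Tracts, 1974.

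\bibitem{ishikawa}
S.~Ishikawa.
Fixed points and iteration of a nonexpansive mapping in a Banach space. \emph{Proceedings of the American Mathematical Society}, 1976.

\bibitem{jjn}
M.~Jafarnia-Jahromi, R.~Jain, and A.~Nayyar.
A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. In \emph{AISTATS}, 2024. arXiv:2109.03396.

\bibitem{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 2010.

\bibitem{shapley}
L.~S. Shapley.
Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 1953.

\bibitem{wang}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun.
Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

\bibitem{whl}
C.-Y. Wei, Y.-T. Hong, and C.-J. Lu.
Online reinforcement learning in stochastic games. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1712.00579.

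\bibitem{zamir}
G.~Zamir, M.~Zurek, and Y.~Chen.
Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem{zhang}
T.~Zhang.
From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.

\end{thebibliography}

\appendix

\section{Previous Bounds for MDPs and SGs}\label{app:previous}

The additive telescoping argument of \cite{jaksch} gives regret $\Ot(DS\sqrt{AT})$ for MDPs. Its extension to games in \cite{jjn} gives the same rate in expectation over a prior, with a bound on the bias span in place of $D$. Even a high-probability bound of this order for \textsc{UCSG} would not recover \cite[Theorem 3.2]{whl}, because $DS\sqrt{AT}$ exceeds $\sqrt[3]{DS^2AT^2}$ whenever $T<D^4S^2A$. That theorem is already informative once $T$ is larger than about $DS^2A$.

The variance analysis of \cite{fruit} gives $\Ot(S\sqrt{DAT}+D^2S^2A)$ for MDPs. Its second term exceeds $\sqrt[3]{DS^2AT^2}$ whenever $T<D^{5/2}S^2A$, so a literal extension to games would not suffice either. Minimax-optimal leading terms are known for MDPs, using other algorithms and finer variance estimates; see \cite{zamir} and the references there.

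\section{Confidence Sets and Phases: Proof of Lemma~\ref{lem:conf}}\label{app:conf}

\textbf{(a)} Let $\hat x$ be the average of $n$ independent Bernoulli variables with mean $x$, and let $\kl$ be the binary relative entropy. By \cite[Theorem 1]{hoeffding}, for $y>0$,
\[
\Pr(\hat x-x>y)\le e^{-2ny^2},\qquad \Pr(\kl(\hat x,x)>y)\le2e^{-ny}.
\]
For an unvisited pair, every probability vector satisfies \eqref{eq:c1}--\eqref{eq:c3}. For the other cases, draw an i.i.d.\ list of successors for each pair in advance. Fix a pair and $n\le T$, let $p$ be its transition vector, and let $\hat p$ be the empirical distribution of the first $n$ entries of its list.

We have $\|p-\hat p\|_1=2\max_U(\hat p(U)-p(U))$, where $U$ ranges over sets of states. So $q=p$ violates \eqref{eq:c1} with probability at most $2^S\delta_1^S\le2\delta_1$.

Outside an event of probability $2Se^{-\ell}=S\delta_1/3$, every coordinate $(\hat x,x)=(\hat p_i,p_i)$ has $\kl(\hat x,x)\le\ell/n$. If $\Delta=|x-\hat x|>0$, then
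\[
\frac\ell n\ge\kl(\hat x,x)=\int_{\hat x}^x\frac{y-\hat x}{y(1-y)}\,dy
\ge\frac{\Delta^2}{2\min\{1/4,\ \hat x(1-\hat x)+\Delta\}}.
\]
Hence $\Delta\le\sqrt{\ell/(2n)}$ and $\Delta\le\sqrt{2\hat x(1-\hat x)\ell/n}+2\ell/n$, which gives \eqref{eq:c3}. The left side of \eqref{eq:c2} is at most
\[
|\sqrt x-\sqrt{\hat x}|+|\sqrt{1-x}-\sqrt{1-\hat x}|\le\sqrt{2\kl(\hat x,x)}\le\sqrt{2\ell/n},
\]
by Cauchy--Schwarz and because $\Hel$ is at most the relative entropy. A union bound over pairs and over $n$ gives failure probability at most $SAT(2+S/3)\delta_1\le\frac73S^2AT\delta_1$.

\medskip\noindent\textbf{(b)} Let $n=n_k(s,a)$. If $n=1$, use $\Hel\le2$. Otherwise put $b=\sqrt{\ell/n}$, so that \eqref{eq:c3} gives $|q_i-\hat p_i|\le\sqrt{2\hat p_i}\,b+\frac{14}3b^2$. Suppose that $|\sqrt{q_i}-\sqrt{\hat p_i}|>3b$. Dividing by $\sqrt{q_i}+\sqrt{\hat p_i}\ge\max\{\sqrt{\hat p_i},3b\}$ gives $|\sqrt{q_i}-\sqrt{\hat p_i}|\le(\sqrt2+\frac{14}9)b<3b$, a contradiction. The same reasoning applies to $q'$, so $|\sqrt{q_i}-\sqrt{q_i'}|\le6b$ for every $i$.

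\medskip\noindent\textbf{(c)} We have $N_k=\sum_{s,a}v_k(s,a)/n_k(s,a)$. Fix a pair. The phase of its first visit contributes $1$. In each later phase, $v_k\le n_k$ and $n_{k+1}=n_k+v_k$, so $v_k/n_k\le\log_2(n_{k+1}/n_k)$. These terms sum to at most $\log_2T$, which proves $\sum_kN_k\le N$. Every phase except possibly the last has $N_k\ge1$, so there are at most $N+1\le2N$ phases.\qed

\section{\textsc{Maximin-EVI} and Its Convergence: Proof of Lemma~\ref{lem:plan}}\label{app:evi}

Consider the iteration without its stopping rule. Let $d_i=\Phi u_i-u_i$, with largest entry $\overline d_i$ and smallest entry $\underline d_i$. Then
\[
u_{i+1}=u_i+(1-\alpha)d_i,\qquad d_{i+1}=\alpha d_i+\Phi u_{i+1}-\Phi u_i.
\]
The operator $\Phi$ is monotone and commutes with adding constants. Therefore
\begin{equation}\label{eq:residual}
\alpha d_i+(1-\alpha)\underline d_i\ \le\ d_{i+1}\ \le\ \alpha d_i+(1-\alpha)\overline d_i.
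\end{equation}
So $\overline d_i$ decreases to a limit $\overline d$ and $\underline d_i$ increases to a limit $\underline d$. Since $d_0=\Phi0$ has entries in $[0,1]$, so does every $d_i$.

\medskip\noindent\textbf{Optimism and Span.}\quad
Fix $i$. Let $\sigma$ be the stationary policy of Player 2 that plays optimally in the matrix games defining $\Phi u_i$. In a good phase $p(s,a)\in\cP_k(s,a)$. Hence in the true game, when $\sigma$ faces any policy of Player 1,
\begin{equation}\label{eq:upper}
\E[\,r_t+u_i(s_{t+1})\mid\cF_t]\le u_i(s_t)+\overline d_i.
\end{equation}
Summing over $t$ shows that $\sigma$ holds the average reward to at most $\overline d_i$ from every state. Thus $\rho^*\le\overline d_i$.

Since $r_t\ge0$ and $\overline d_i\le1$, \eqref{eq:upper} also shows that $u_i(s_t)-t$ is a supermartingale with bounded increments. Given $s\ne s'$, Assumption~\ref{as:weak} provides a policy that leads from $s$ to $s'$ against $\sigma$ in expected time at most $D$. Optional stopping at the hitting time gives $u_i(s')-D\le u_i(s)$. Thus $\spa(u_i)\le D$.

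\medskip\noindent\textbf{Termination.}\quad
Fix $m\ge1$. For $j\ge i$, \eqref{eq:residual} gives $\overline d_i-d_{j+1}\ge\alpha(\overline d_i-d_j)\ge0$. At a state $s$ where $d_{i+m}$ is largest, it follows that
\[
0\le\overline d_i-d_j(s)\le\alpha^{-m}(\overline d_i-\overline d_{i+m})\qquad(i\le j<i+m).
\]
The right side tends to zero as $i\to\infty$. So the vector $u_{i+m}-u_i=(1-\alpha)\sum_{j=i}^{i+m-1}d_j$ has an entry equal to $(1-\alpha)m\overline d+o(1)$. By symmetry it also has an entry equal to $(1-\alpha)m\underline d+o(1)$. Its span is at most $2D$, so $(1-\alpha)m(\overline d-\underline d)\le2D$. As $m$ is arbitrary, $\overline d=\underline d$, and the iteration stops.

\medskip\noindent\textbf{The Output.}\quad
At the stopping index, $g_k=\underline d_i\in[0,1]$, $\spa(h_k)\le D$, and $\rho^*\le\overline d_i\le g_k+\gamma_k$. In the matrix game at $s$, the strategy $\pi_k^1(\cdot|s)$ earns at least $(\Phi h_k)(s)\ge g_k+h_k(s)$ against every $a^2$. Averaging over the conditional law of $a_t^2$ gives \eqref{eq:bellman}.\qed

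\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{lemma}\label{lem:change}
For probability vectors $p,q$ and any $z\in[0,4]^S$,
\[
p\cdot\sqrt z\ \le\ e^{6\Hel(p,q)}\,\frac{1+q\cdot z}2.
\]
\end{lemma}

\begin{proof}
Fix $i$, and put $x=\sqrt{z_i}-1\in[-1,1]$ and $y=\sqrt{p_i}-\sqrt{q_i}$. Since $z_i-1=2x+x^2$ and $p_i-q_i=2\sqrt{q_i}\,y+y^2$,
\[
2p_ix-q_i(z_i-1)=(4+2x)y^2-(\sqrt{q_i}\,x-2y)^2\le6y^2.
\]
Summing over $i$ gives $p\cdot\sqrt z\le\mu+3\Hel(p,q)$, where $\mu=(1+q\cdot z)/2$. As $\mu\ge1/2$, this is at most $\mu(1+6\Hel(p,q))\le\mu e^{6\Hel(p,q)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $Y_t=\sqrt{Z_t}\,e^{-6\beta_t}$ if $t$ lies in a phase $k\in\cK$, and let $Y_t=1$ otherwise. Which case applies is determined by $\cF_t$, and $Y_t$ is determined by $\cF_{t+1}$.

In the first case, condition on $\cF_t$ and $a_t$. This fixes $\beta_t$ and the vector $z=(w_k+c_t)/w_k(s_t)\in(0,2]^S$, and $Z_t=z(s_{t+1})$. Lemma~\ref{lem:change} gives
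\[
\E[Y_t\mid\cF_t,a_t]\le\frac{1+q_k(s_t,a_t)\cdot z}2
=1+\frac{g_k+h_k(s_t)-r_t-q_k(s_t,a_t)\cdot h_k}{2w_k(s_t)}.
\]
Averaging over $a_t$ and using \eqref{eq:bellman}, we get $\E[Y_t\mid\cF_t]\le1$. Hence $\E\prod_{t\le T}Y_t\le1$. By Markov's inequality, $\prod_{t\le T}Y_t\le e^\ell$ with probability at least $1-e^{-\ell}=1-\delta_1/6$. Taking logarithms,
\[
\sum_{k\in\cK}\sum_{t\in k}\ln Z_t\ \le\ 12\sum_{k\in\cK}\sum_{t\in k}\beta_t+2\ell\ \le\ 432S\ell N+2\ell.
\]
The last step uses Lemma~\ref{lem:conf}(b) and (c), since in a good phase both $p(s,a)$ and $q_k(s,a)$ lie in $\cP_k(s,a)$.
\end{proof}

\section{Proof for Offline Training Complexity}\label{app:offline}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Minimizing $r$ is the same as maximizing $1-r$. So Player 2 runs the damped value iteration with the operator
\[
(\Phi'u)(s)=\max_{a^2}\sum_{a^1}\pi_k^1(a^1|s)\Big[1-r(s,a)+\max_{q\in\cP_k(s,a)}q\cdot u\Big]
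\]
and plays greedily with respect to the final iterate. Define $(g_k',h_k',q_k')$ from this iteration in the same way as $(g_k,h_k,q_k)$.

The operator $\Phi'$ is monotone, commutes with adding constants, and satisfies $0\le\Phi'0\le1$. In a good phase, \eqref{eq:upper} holds for its iterates and the reward $1-r$ when $\pi_k^1$ faces any policy of Player 2. Appendix~\ref{app:evi} therefore applies with $\pi_k^1$ in place of $\sigma$, using the exchanged form of Assumption~\ref{as:weak}. It shows that the iteration stops, that $g'_k\in[0,1]$ and $\spa(h_k')\le D$, and that $1-\underline\rho(\pi_k^1)\le g_k'+\gamma_k$. Since Player 1 follows $\pi_k^1$ and Player 2 is greedy, $(g_k',h_k',q_k')$ satisfies \eqref{eq:bellman} for the reward $1-r$. It is thus a certificate for that reward.

Together with Lemma~\ref{lem:plan}, this gives
\[
\rho^*-\underline\rho(\pi_k^1)\le G_k:=g_k+g_k'+2\gamma_k-1,
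\]
and the algorithm knows $G_k$ at time $t_k$. Let $\cK$ be the set of good phases with $G_k>\varepsilon$, let $m$ be their total length, and take $H=12D/\varepsilon$.

The derivation of \eqref{eq:master} applies to any reward function with values in $[0,1]$ for which the phases in $\cK$ have certificates. Apply it to $r$ and to $1-r$, and add the two inequalities. The realized rewards cancel, so with probability at least $1-\delta_1/3$,
\[
\varepsilon m\le\sum_{k\in\cK}T_kG_k\le\frac{6Dm}H+2HB=\frac{\varepsilon m}2+\frac{24DB}\varepsilon.
\]
By Lemma~\ref{lem:conf}(a), with probability at least $1-3S^2AT\delta_1$ this holds and all phases are good. Then $L_\varepsilon\le m\le48DB/\varepsilon^2$. If $T$ exceeds this bound, the phase with the smallest $G_k$ has $G_k\le\varepsilon$, and the algorithm returns its policy $\pi_k^1$.
\end{proof}

\end{document}
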